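\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Neural Collapse\\ in Neural Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andriopoulos, Dong, Guo, Zhao and Ross explained Neural Regression Collapse by determining the global minima of the regularized Unconstrained Feature Model and showing that all its other critical points are strict saddles. Their proof imports a landscape theorem for matrix factorization. We give a self-contained proof of about one page that covers all positive regularization parameters at once. One matrix identity shows that, at every critical point, the features are a fixed multiple of the transposed weights applied to the whitened targets. Under this relation the loss is a single square plus a constant, from which both the minima and the directions of negative curvature can be read off. The proof needs only calculus and the spectral theorem for symmetric matrices.
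\end{abstract}

\section{Introduction}

Late in the training of a classifier, the last-layer features and weights often settle into a rigid geometry called neural collapse \citep{papyan}. The usual explanation comes from the Unconstrained Feature Model (UFM), in which the features are optimized directly together with the last layer \citep{mixon,fang}.

\citet{nrc} found a counterpart for regression with $n$-dimensional targets, which they named Neural Regression Collapse (NRC). It has three parts: (NRC1) the features concentrate on an $n$-dimensional subspace; (NRC2) this subspace is the row space of the last-layer weight matrix $W$; (NRC3) the Gram matrix $WW^T$ is proportional to a shift of $\Sigma^{1/2}$, where $\Sigma$ is the covariance of the targets. Their main result, Theorem 4.1, gives the global minima of the UFM in closed form and asserts that the remaining critical points are strict saddles.

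This paper gives a simpler proof of the whole theorem. The original proof first finds the optimal product of the weights and the features, then splits it into two factors, and only at the end expresses the features through the weights. We begin with that last formula, which follows directly from the gradient equations and therefore holds at saddles too. The formula is linear in $W$, so it defines an affine subspace containing every critical point. On this subspace the loss equals
\[
\tfrac12\|A-PP^T\|_F^2+\text{constant},
\]
where $P$ is a multiple of $W$ and $A$ is the shift of $\Sigma^{1/2}$ in NRC3. It then remains to ask whether $A-PP^T$ has a positive eigenvalue. A critical point is a strict saddle if it does and a global minimum if it does not.

\section{Related work}

\citet{nrc} obtain both the optimal product and the strict saddle property from Lemma B.1 of \citet{zhou}. They then convert a singular value decomposition (SVD) into formulas involving $\Sigma$, treating three ranges of the regularization separately. Our argument replaces both the imported lemma and the conversion.

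The standard approach to problems of this kind passes through a convex program. The variational formula for the nuclear norm \citep{srebro} turns the two penalties into one penalty on the product, and singular value thresholding \citep{cai} solves the resulting problem; see \citet{hastie}. The subdifferential of the nuclear norm tells which critical points are optimal, and a direction of negative curvature is constructed at the others \citep{ciliberto,zhu}. The two factors must then be recovered from their product. The landscape part of this approach extends to other convex losses. Our proof is specific to the squared loss, but it needs no variational formula, thresholding theorem or subdifferential.

There are also more direct treatments. \citet{chen} parametrize all critical points of regularized factorizations of any depth, using SVDs, permutations, and rotations within repeated singular values. \citet{josz} give an elementary landscape proof for factorization without regularization. For the regression UFM itself, \citet[Section 4.1]{ma} find the minima quickly by eliminating the features and the bias, which leaves a strictly convex function of $WW^T$ involving a matrix inverse. That derivation assumes that the optimal Gram matrix is positive definite, and it does not address saddles.

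The closest work in method is that of \citet{kunin}. They prove that the encoder and decoder of a regularized linear autoencoder are transposes of each other at every critical point, by subtracting one gradient from the transpose of the other and invoking positivity. Lemma \ref{lem} adapts their idea to the UFM, where the two factors have unrelated shapes: we multiply by the whitened targets before subtracting. The other ingredients are standard, and we prove them where they are used. The computation of the bias and the balance identity between the factors appear in the proof of Lemma C.1 of \citet{nrc}; for the identity, see also \citet{li}. Rank-one perturbation along a null vector of a factor is a familiar device in low-rank semidefinite programming \citep{burer,journee}, also used by \citet{ciliberto} and \citet{zhu}. The role of the positive part as the nearest positive semidefinite matrix is classical \citep{higham}. Our contribution is the reduction to a single square, which lets one short argument settle the minima and the saddles together.

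\section{Unconstrained feature model}

Let the columns of $Y\in\mathbb{R}^{n\times M}$ be the targets, and let $\one\in\mathbb{R}^M$ be the all-ones vector. For features $H\in\mathbb{R}^{d\times M}$, weights $W\in\mathbb{R}^{n\times d}$ and bias $b\in\mathbb{R}^n$, the UFM loss is
\begin{equation}\label{loss}
\cL(H,W,b)=\frac{1}{2M}\|WH+b\one^T-Y\|_F^2
+\frac{\lambda_H}{2M}\|H\|_F^2+\frac{\lambda_W}{2}\|W\|_F^2 .
\end{equation}
Write $\bar y=M^{-1}Y\one$, $\bar Y=\bar y\one^T$ and $\Sigma=M^{-1}(Y-\bar Y)(Y-\bar Y)^T$. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

\subsection{Regularized loss function}

We keep the assumptions of \citet{nrc}: $\lambda_W,\lambda_H>0$, $n\le d$, and $\Sigma$ is positive definite. Let $\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_n=\lambda_{\min}$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_1,\dots,u_n$. Put $c=\lambda_W\lambda_H$ and
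\[
A=\Sigma^{1/2}-\sqrt c\,I_n,\qquad
A_+=\sum_{j=1}^n a_ju_ju_j^T,\quad\text{where } a_j=\max\{\sqrt{\lambda_j}-\sqrt c,\,0\}.
\]
Thus $A_+$ is $A$ with its negative eigenvalues replaced by zero.

\begin{theorem}[{\citealp[Theorem 4.1]{nrc}}]\label{main}
The global minima of \eqref{loss} are exactly the triples
\begin{equation}\label{optima}
W=\Big(\frac{\lambda_H}{\lambda_W}\Big)^{1/4}(A_+)^{1/2}R,\qquad
H=\sqrt{\frac{\lambda_W}{\lambda_H}}\;W^T\Sigma^{-1/2}(Y-\bar Y),\qquad
b=\bar y,
\end{equation}
where $R\in\mathbb{R}^{n\times d}$ satisfies $RR^T=I_n$. In particular, for $c\ge\lambda_{\max}$ the only global minimum is $(0,0,\bar y)$. Every other critical point is a strict saddle.
\end{theorem}

One point of notation needs care. In place of $(A_+)^{1/2}$, the original statement has $[A^{1/2}]_{j*}$, meaning $A^{1/2}$ with the columns after $j*=\max\{j:\lambda_j\ge c\}$ set to zero. For $c\le\lambda_{\min}$ the two expressions are equal. For $\lambda_{\min}<c<\lambda_{\max}$ the truncation must be carried out in the basis $u_1,\dots,u_n$. It then gives $(A_+)^{1/2}$, in agreement with the SVD formula for $W$ in Appendix D of that paper. It cannot in general be carried out in the original coordinates: if
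$\Sigma^{1/2}=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $c=4$, then $\det A=-1$, so $A$ has no real square root.

The complete proof is in Appendices \ref{app:lemma} and \ref{app:proof}. We first describe what it says in the univariate and multivariate cases.

\subsection{One-dimensional univariate case}

For $n=1$, write $\Sigma=\sigma^2$ and $P=(\lambda_W/\lambda_H)^{1/4}W$, a row vector. When $H$ and $b$ are given by \eqref{optima}, the loss is
\[
\tfrac12\big(\sigma-\sqrt c-\|P\|_2^2\big)^2+\text{constant}.
\]
If $c<\sigma^2$, this function is minimized on a sphere, and its only other critical point is the origin, where it curves downward. If $c\ge\sigma^2$, the origin is the only critical point and is the minimum. The proof for general $n$ is the matrix form of this observation.

\subsection{General $n$-dimensional multivariate case}

The proof also shows which parts of \eqref{optima} depend on optimality.

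\begin{corollary}\label{cor}
(i) The formulas for $H$ and $b$ in \eqref{optima} hold at every critical point.
(ii) A critical point is a global minimum if and only if $WW^T=\sqrt{\lambda_H/\lambda_W}\,A_+$.
(iii) The minimum of $\cL$ is $\frac12\|A-A_+\|_F^2+\sqrt c\,\tr A+nc/2$.
\end{corollary}

By (i), the features lie in the row space of $W$ even at a saddle. It is therefore the Gram matrix, the subject of NRC3, that distinguishes the minima from the other critical points. For $c<\lambda_{\min}$ we have $A_+=A$, and (ii) and (iii) give the Gram matrix and the optimal value in Corollary 4.2 of \citet{nrc}.

\section{Conclusion}

Every critical point of the regression UFM lies on one affine subspace, on which the loss measures the distance from a Gram matrix to $\Sigma^{1/2}-\sqrt c\,I_n$. This fact accounts for the form of NRC3, for the drop in rank under strong regularization, and for the absence of spurious local minima. Repeated eigenvalues, the threshold values $c=\lambda_j$ and the case $d=n$ need no separate treatment.

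\appendix

\section{Supplementary lemma}\label{app:lemma}

Set $s=\sqrt c$ and $S=\Sigma^{1/2}$. Whiten the targets and rescale the variables:
\[
Z=\frac{S^{-1}(Y-\bar Y)}{\sqrt M},\qquad
P=\Big(\frac{\lambda_W}{\lambda_H}\Big)^{1/4}W,\qquad
Q=\Big(\frac{\lambda_H}{\lambda_W}\Big)^{1/4}\frac{H}{\sqrt M}.
\]
Then $ZZ^T=I_n$, $Z\one=0$, and
\[
\cL=\tfrac12\|E\|_F^2+\tfrac s2\big(\|P\|_F^2+\|Q\|_F^2\big),
\qquad\text{where } E=SZ-PQ-M^{-1/2}(b-\bar y)\one^T.
\]
Call a point \emph{aligned} if $Q=P^TZ$ and $b=\bar y$. These are the formulas for $H$ and $b$ in \eqref{optima}.

\begin{lemma}\label{lem}
Every critical point of $\cL$ is aligned.
\end{lemma}

\begin{proof}
The gradient equations are
\begin{equation}\label{crit}
sP=EQ^T,\qquad sQ=P^TE,\qquad E\one=0.
\end{equation}
The last two give $Q\one=0$. Hence $0=E\one=-\sqrt M(b-\bar y)$, so $b=\bar y$ and $E=SZ-PQ$. The first two give $sP^TP=P^TEQ^T=sQQ^T$.

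Let $D=Q-P^TZ$. Using \eqref{crit}, and then $ZZ^T=I_n$ and $QQ^T=P^TP$, we get
\begin{align*}
sD=P^TE-QE^TZ
&=(P^TSZ-QZ^TSZ)-(P^TPQ-QQ^TP^TZ)\\
&=-DZ^TSZ-P^TPD .
\end{align*}
Taking the Frobenius inner product with $D$ gives
\[
s\|D\|_F^2=-\|DZ^TS^{1/2}\|_F^2-\|PD\|_F^2\le0,
\]
so $D=0$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:proof}

At an aligned point, $E=(S-PP^T)Z$ and $\|Q\|_F=\|P\|_F$. Since $S=A+sI_n$, the loss there is
\begin{equation}\label{square}
g(P)=\tfrac12\|S-PP^T\|_F^2+s\tr(PP^T)
=\tfrac12\|A-PP^T\|_F^2+s\tr A+\tfrac{nc}{2}.
\end{equation}
Take any critical point of $\cL$ and put $B=A-PP^T$. The point is aligned by Lemma \ref{lem}, so the first equation in \eqref{crit} reads $sP=(S-PP^T)P$. That is,
\[
BP=0 .
\]

\noindent\textbf{Case I: $Bu=\mu u$ for some $\mu>0$ and unit vector $u$.}
Then $\mu u^TP=u^TBP=0$, so $\operatorname{rank}P<n\le d$, and $Pv=0$ for some unit vector $v\in\mathbb{R}^d$. Thus $(P+tuv^T)(P+tuv^T)^T=PP^T+t^2uu^T$, and \eqref{square} gives
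\[
g(P+tuv^T)=g(P)-\mu t^2+\tfrac12t^4 .
\]
As $t$ varies, the corresponding aligned points form a straight line in the variables $(H,W,b)$. Along it, $\cL$ has second derivative $-2\mu<0$ at $t=0$. The critical point is therefore a strict saddle.

\medskip
\noindent\textbf{Case II: $B$ is negative semidefinite.}
The symmetric matrices $B$ and $PP^T$ have product zero, so their ranges are orthogonal. Hence $A=PP^T+B$ is the decomposition of $A$ into its positive and negative spectral parts, and $PP^T=A_+$.

\medskip
On a sublevel set of $\cL$, the penalties bound $W$ and $H$, and the error term then bounds $b$. So a global minimum exists. Every global minimum is a critical point outside Case I, and is thus an aligned point with $PP^T=A_+$. By \eqref{square}, all such points have the same loss, so they are exactly the global minima. Every other critical point must fall under Case I and is a strict saddle.

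It remains to check that $PP^T=A_+$ if and only if $P=(A_+)^{1/2}R$ with $RR^T=I_n$. The ``if'' direction is immediate. Conversely, if $PP^T=A_+$, the vectors $P^Tu_j\in\mathbb{R}^d$ are orthogonal and have lengths $\sqrt{a_j}$. Since $n\le d$, there are orthonormal $r_1,\dots,r_n$ with $P^Tu_j=\sqrt{a_j}\,r_j$, and we take $R=\sum_ju_jr_j^T$. This proves \eqref{optima}. If $c\ge\lambda_{\max}$, then $A_+=0$, so $W=0$ and $H=0$. \qed

\subsection{Proof of Corollary \ref{cor}}

Part (i) is Lemma \ref{lem}. Part (ii) is the condition $PP^T=A_+$ written in terms of $W$, and substituting this condition into \eqref{square} gives (iii). \qed

\end{document}
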